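# CONVEXIFICATION OF THE EXTENDED RITZ METHOD BY A RANDOM ℓ₁ PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended Ritz method minimizes a functional over the nonconvex set of combinations of $n$ functions from a basis. We show that, for a finite basis in any normed space, this constraint can be replaced by an $\ell_1$ penalty with independent exponentially distributed weights. With probability at least $0.99$, one draw of the weights works for all $n$ and all closed convex problems whose functional is continuous at a minimum point and whose admissible set has zero in its interior. At a suitable penalty level, every solution has fewer than $20n$ terms. Its error is controlled by a modulus $\beta_n$ of linear independence of the basis, multiplied by the size of the coefficients of the optimal solution relative to a probability vector fixed in advance. The bounds require no incoherence and contain neither logarithms nor the size of the basis. In the worst case over subfamilies of a basis, they are optimal up to constants in the accuracy and in the number of terms. Applications include continuous selection of sparse approximants and a sharp approximate representer theorem for all kernels and all convex Lipschitz losses.

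**Key words.** extended Ritz method, variable-basis approximation, convex relaxation, active constraints, shattering dimension, representer theorem

**AMS subject classifications.** 90C25, 41A25, 41A46, 52A23, 68T05

## 1. Introduction

In the extended Ritz method [20], a functional is minimized over admissible linear combinations of at most $n$ elements of a set $G$. Kůrková and Sanguineti [8] estimated its error by means of the Maurey–Jones–Barron theorem [1]. In a Hilbert space, their bound is the modulus of continuity of the functional, evaluated at a multiple of $\|g^o\|_G/\sqrt n$. Here $\|g^o\|_G$ is the variation norm of the optimal solution.

The method gives up the main convenience of the classical Ritz method. Even when the original problem is convex, the approximate problems are not. The estimates of [8] concern their nearly global minimum points, which a numerical procedure may fail to reach.

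The usual remedy is to penalize the $\ell_1$ norm of the coefficients. This restores convexity but loses control of the number of terms. The guarantees known to us assume either that the basis has small rank [3, 17] or that it satisfies a restricted eigenvalue condition [2]. Bases formed by neural or kernel units usually have full rank and are highly correlated, so neither assumption holds. Section 3 gives a basis for which the usual penalty selects either no function or all of them.

Existence of good $n$-term approximants is better understood. The rate $n^{-1/2}$ has been improved for compact and smoothly parameterized bases [10, 16]. In Hilbert spaces, a greedy algorithm attains the entropy numbers of the symmetric convex hull of $G$ [9]. For general norms there are bounds by sums of vector balancing constants [14] and by the geometry of the space [6]. These approximants are constructed by sampling, greedy selection, or repeated rounding.

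We prove that one convex penalty both enforces sparsity and gives the optimal accuracy. Given $g_1,\dots,g_m\in G$ and a probability vector $w$, the penalty on $\sum c_ig_i$ is

$$\tau\sum_{i=1}^m \frac{E_i}{w_i}\,|c_i|,$$

where the $E_i$ are independent standard exponential variables. The weights are drawn without reference to the space, the basis functions, or the functional. Only the scalar $\tau$ has to be tuned. For convex problems we obtain an estimate of the form given in [8], valid in every normed space, for all solutions of a convex program (Theorem 5.1). The factor $n^{-1/2}$ is replaced by a modulus $\beta_n(G)$, which is optimal in the worst case over subfamilies of $G$. The variation norm is replaced by a weighted norm whose infimum over $w$ is the variation with respect to $g_1,\dots,g_m$.

The underlying result is a quantitative form of general position (Theorem 4.1). A subspace of dimension $n$ misses every face of codimension greater than $n$ of a generic box. We show that a symmetric convex set which is $n$-dimensional only at scale $\varepsilon$, in the sense of shattering, behaves similarly. It misses all faces of codimension $20n$ of a suitable random box, and its intersection with that box has weighted $\ell_1$ radius at most $20\varepsilon$.

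Several ingredients have precedents. Random $\ell_1$ weights were used for variable selection in [11], and exponential scalings for subspace embeddings in [19]. Lemma A.2 is a volume form of the Sauer–Shelah–Pajor lemma, close to results of Rudelson and Vershynin [15, 18]. Lemma 4.3 was suggested by Mourtada's comparison principle for Shtarkov integrals [12].

Sections 2 and 3 introduce the notation and the penalized scheme. Section 4 proves the general position theorem, and Section 5 derives the error estimates. Sections 6 and 7 treat best approximation and learning from data. Section 8 discusses limitations, and the Appendix proves two facts about volumes.

## 2. Preliminaries

Throughout, $X$ is a real normed space with dual $X^*$, and $B_r(h)$ is the closed ball of radius $r$ about $h$. For a bounded set $G\subset X$, let $s_G=\sup_{g\in G}\|g\|$. The variation $\|\cdot\|_G$ is the Minkowski functional of the closed convex hull of $G\cup-G$. We write $(M,\Phi)$ for the problem of minimizing $\Phi$ over $M$.

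Define

$$\beta_n(G)=\sup_{h_1,\dots,h_n\in G}\ \min_{\|a\|_1=1}\Big\|\sum_{l=1}^n a_lh_l\Big\|.$$

This quantity is nonincreasing in $n$ and does not increase when $G$ is replaced by a subset. It vanishes exactly when $\dim\operatorname{span}G<n$. By duality, it is the supremum of the margins at which the unit ball of $X^*$ shatters $n$ points of $G$.

**PROPOSITION 2.1.** *Let $G\subset X$ be bounded.*

*(i) If $X$ has Rademacher type $p$ with constant $T$, then $\beta_n(G)\le Ts_Gn^{1/p-1}$. In a Hilbert space, $\beta_n(G)\le s_G/\sqrt n$.*

*(ii) If every element of $G$ is within distance $\eta$ of a fixed subspace of dimension less than $n$, then $\beta_n(G)\le\eta$.*

*(iii) If $\operatorname{conv}(G\cup-G)$ is covered by $2^n$ balls of radius $\eta$, then $\beta_n(G)\le4\eta$.*

*Proof.* (i) Take $a_l=\pm1/n$ with independent random signs.

(ii) Take for $a$ a linear dependence among nearest points to $h_1,\dots,h_n$ in the subspace.

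(iii) Suppose that $\|\sum a_lh_l\|\ge\beta\|a\|_1$ for all $a$, with $\beta>0$. The span of the $h_l$ has dimension $n$, and its ball of radius $\beta$ lies in $\operatorname{conv}(G\cup-G)$. This ball is covered by $2^n$ balls of radius $2\eta$ centered in the span. Comparing volumes gives $\beta\le4\eta$. □

For example, (iii) and the entropy estimates of [16] give $\beta_n=O(n^{-1/2-(2k+1)/(2d)})$ for $\mathrm{ReLU}^k$ units with unit directions and bounded biases, in $L_2$ of the $d$-dimensional ball.

From now on, $g_1,\dots,g_m\in G$ are fixed. For $c\in\mathbb R^m$ and $\zeta\in(0,\infty)^m$, put

$$Ac=\sum_ic_ig_i,\qquad Y=A(\mathbb R^m),\qquad\|c\|_\zeta=\sum_i\zeta_i|c_i|.$$

The *degree* of $c$ is the number of its nonzero coordinates.

**PROPOSITION 2.2.** *Let $\Psi:X\to(-\infty,+\infty]$ be convex, lower semicontinuous, bounded below, and finite and continuous at some point of $Y$. For $\tau>0$, the function $\Psi(Ac)+\tau\|c\|_\zeta$ attains its minimum. For every minimum point $\hat c$, there is $x^*\in\partial\Psi(A\hat c)$ such that*

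$$|x^*(g_i)|\le\tau\zeta_i\quad(i=1,\dots,m),\tag{2.1}$$

*with equality whenever $\hat c_i\ne0$, and*

$$x^*(A\hat c)=-\tau\|\hat c\|_\zeta.\tag{2.2}$$

*Proof.* The function is lower semicontinuous and coercive on $\mathbb R^m$. The continuity assumption permits the sum and chain rules for subdifferentials [5, Chapter I, Section 5]. They give $x^*\in\partial\Psi(A\hat c)$ with $-A^*x^*\in\tau\,\partial\|\cdot\|_\zeta(\hat c)$, which is the assertion. □

## 3. The penalized Ritz scheme

Fix numbers $w_i>0$ with $\sum w_i=1$, and positive numbers $\varepsilon_n\ge\beta_n(G)$. Let $E_1,\dots,E_m$ be independent exponential variables of mean one, and set

$$\zeta_i=E_i/w_i.$$

We approximate $(M,\Phi)$ by the problem

$$\text{minimize }\ \Phi(Ac)+\tau\|c\|_\zeta\quad\text{subject to }Ac\in M.\tag{3.1}$$

It is convex whenever $(M,\Phi)$ is convex.

For $f\in Y$, define

$$\|f\|_{G,w}=\min\Big\{\max_i\frac{|b_i|}{w_i}:\ Ab=f\Big\}.$$

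The infimum of this norm over $w$ is $\min\{\|b\|_1:Ab=f\}$, the variation of $f$ with respect to $\{g_1,\dots,g_m\}$. To include elements outside $Y$, put

$$R_n(f)=\min_{b\in\mathbb R^m}\Big(\|f-Ab\|+20\,\varepsilon_n\max_i\frac{|b_i|}{w_i}\Big),\qquad f\in X.$$

Thus $R_n(f)\le20\varepsilon_n\|f\|_{G,w}$ on $Y$.

Equal weights in (3.1) would not suffice. Let $e_0,\dots,e_m$ be orthonormal, let $g_i=e_0+\eta e_i$ with $\eta>0$, and let $f=m^{-1}\sum g_i$. If $c$ is not constant, averaging its coordinates strictly decreases $\|f-Ac\|$ and does not increase $\|c\|_1$. So for every $\tau$, a minimum point of $\|f-Ac\|+\tau\|c\|_1$ either has degree $m$ or has error at least $1$. This basis has $\beta_2\le\eta$. With uniform $w$, Lemma 5.2 shows that the random weights give degree less than $40$ and error at most $20\eta$.

The following lower bound holds for every method of choosing coefficients.

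**PROPOSITION 3.1.** *If $0<\beta<\beta_{2N}(G)$, there are $g_1,\dots,g_{2N}\in G$ and $f\in Y$ such that $\|f\|_{G,w}\le1$ for uniform $w$, while $\|f-Ac\|\ge\beta/2$ for every $c$ of degree at most $N$.*

*Proof.* Choose the $g_i$ so that $\|Aa\|\ge\beta\|a\|_1$ for all $a$, and let $f=Aw$. At least $N$ coordinates of $w-c$ equal $1/(2N)$. □

## 4. Random boxes and general position

By Proposition 2.2, the degree of a solution is at most the number of equalities in (2.1). The next theorem bounds this number for all functionals at once.

**THEOREM 4.1.** *With probability at least $0.99$, the vector $\zeta$ has the following property. Let $n\ge1$, $\tau>0$, and let $x^*\in X^*$ satisfy (2.1). Let $S$ be the set of indices at which equality holds. Then:*

*(i) $\sum_iw_i|x^*(g_i)|\le20\max\{n\tau,\ \varepsilon_n\|x^*\|\}$;*

*(ii) if $\varepsilon_n\|x^*\|\le n\tau$, then $|S|<20n$;*

*(iii) the vectors $g_i$, $i\in S$, are linearly independent.*

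We call a positive vector $\zeta$ with this property *regular*.

The proof uses two lemmas. Fix $n$, and write $\varepsilon=\varepsilon_n$, $L=20\varepsilon$, and $\|u\|_{1,w}=\sum w_i|u_i|$. The sets

$$F=\{(x^*(g_i))_{i\le m}:\|x^*\|\le1\},\qquad K=\{u\in F:\|u\|_{1,w}\le L\}$$

are compact, convex, and symmetric. For a tuple $I=(i_1,\dots,i_j)\in\{1,\dots,m\}^j$, let

$$u_I=(u_{i_1},\dots,u_{i_j}),\qquad K_I=\{u_I:u\in K\},\qquad w_I=w_{i_1}\cdots w_{i_j}.$$

We use the same notation for sets of indices. Volumes are taken in the ambient dimension, and a nonempty set in dimension zero has volume one. Define

$$V_j=\sum_{I\in\{1,\dots,m\}^j}w_I\operatorname{vol}K_I,\qquad Z(\lambda)=\sum_{j\ge0}\frac{V_j\lambda^j}{j!}.$$

Tuples with a repeated index contribute nothing, so

$$Z(\lambda)=\sum_{T\subseteq\{1,\dots,m\}}\lambda^{|T|}w_T\operatorname{vol}K_T.\tag{4.1}$$

Individual coordinates of points of $K$ may be much larger than $L$. The first lemma shows that this does not affect the bound on $Z$.

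**LEMMA 4.2.** *For every $s\ge1$, we have $Z(sn/\varepsilon)\le s^ne^{(2s+11.1)n}$.*

*Proof.* *Step 1: reduction to dimensions below $n$.* Suppose that, for an $n$-tuple $J$, the set $K_J$ contains a translate of $[0,h]^n$. By symmetry and convexity it contains $[-h/2,h/2]^n$. Then $\|\sum a_lg_{j_l}\|\ge(h/2)\|a\|_1$ for all $a$, and so $h\le2\varepsilon$.

Apply Lemma A.2 to each $K_I$ with $h>2\varepsilon$, average over $I$, and let $h\downarrow2\varepsilon$. This gives

$$V_k\le\sum_{j\le\min(k,\,n-1)}\binom kj(2\varepsilon)^{k-j}V_j.\tag{4.2}$$

Put $\Theta=\max_{0\le j<n}V_j/L^j$, so that $1\le\Theta<\infty$. By (4.2),

$$V_k\le\Theta(L+2\varepsilon)^k=\Theta(1.1L)^k\quad\text{for all }k.\tag{4.3}$$

*Step 2: the bound $\Theta\le e^{7.1n}$.* Let $j<n$ attain the maximum defining $\Theta$. We may assume $j\ge1$.

Choose a random $j$-tuple $I$ with probabilities $w_I\operatorname{vol}K_I/V_j$, and then choose $x$ uniformly in $K_I$. Let $U$ be the point of least Euclidean norm in $K$ with $U_I=x$. It is a Borel function of $(I,x)$. By symmetry, all entries of $I$ have the same distribution, which we write as $(w_i\rho_i)_{i\le m}$. In particular, $\sum w_i\rho_i=1$.

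Let $(J,y,U')$ be an independent copy of $(I,x,U)$. Put $k=2j$, and let $N=(\nu_1,\dots,\nu_k)$ be the concatenation of $I$ and $J$. Then

$$(x,y)=(U+U')_N-v,\qquad\text{where }v=(U'_I,U_J).$$

Since $I$ is independent of $U'$ and $J$ is independent of $U$, for each $l$ we have

$$\mathbb E\,\frac{|v_l|}{\rho_{\nu_l}}=\mathbb E\sum_{i:\rho_i>0}w_i|U_i|\le L.$$

Hence $\sum_l|v_l|/\rho_{\nu_l}\le2kL$ with probability at least $1/2$.

The $\ell_1$ ball of radius $2kL$ in $\mathbb R^k$ is covered by $2^k\binom{2k}k\le8^k$ cubes of side $2L$. Indeed, a cube containing a point $t$ is specified by the signs of the $t_l$ and the integers $\lfloor|t_l|/(2L)\rfloor$, whose sum is at most $k$. Therefore, with probability at least $1/2$, the point $(x,y)$ belongs to one of $8^k$ translates, depending only on $N$, of the set

$$D_N=2K_N+\prod_{l=1}^k[0,2L\rho_{\nu_l}].$$

The joint density of $(N,x,y)$, with respect to counting measure times Lebesgue measure, is at most $w_N/V_j^2$. Using Lemma A.1, the identity $\sum w_i\rho_i=1$, and (4.3), we obtain

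$$\frac{V_j^2}2\le8^k\sum_Nw_N\operatorname{vol}D_N=8^k\sum_{q=0}^k\binom kq2^qV_q(2L)^{k-q}\le\Theta\,(33.6L)^k.$$

Since $V_j^2=\Theta^2L^k$, it follows that $\Theta\le2\cdot1129^j\le1129^n\le e^{7.1n}$.

*Step 3: summation.* For $t\ge n$ we have $\sum_{j<n}t^j/j!\le(et/n)^n$. Thus, by (4.2), for $\lambda L\ge n$,

$$Z(\lambda)\le e^{2\varepsilon\lambda}\sum_{j<n}\frac{V_j\lambda^j}{j!}\le e^{2\varepsilon\lambda}\,\Theta\,(e\lambda L/n)^n.$$

Substitute $\lambda=sn/\varepsilon$ and use $\ln20<3$. □

Below, absolute values and inequalities between vectors are coordinatewise.

**LEMMA 4.3.** *For $\lambda>0$ and $z=\zeta/\lambda$,*

$$\mathbb E\,\sup\big\{e^{\lambda\|u\|_{1,w}}:u\in K,\ |u|\le z\big\}\le Z(\lambda).$$

*Proof.* For $\theta>0$, let $p(t)=\theta e^{-\theta t}\mathbf 1_{[0,\infty)}(t)$ and $q(t)=\theta\mathbf 1_{[0,1/\theta]}(t)$. We first show that, for finitely many $a_j\ge0$ and $t_j\in\mathbb R$,

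$$\int\max_ja_j\,p(t-|t_j|)\,dt\le\int\max_ja_j\,q(t-t_j)\,dt.\tag{4.4}$$

Suppose first that all $a_j=1$. Let $d$ range over the gaps between consecutive points of $\{t_j\}$, and $d'$ over those of $\{|t_j|\}$. The right side of (4.4) equals $1+\sum\min(1,\theta d)$. The left side equals $1+\sum(1-e^{-\theta d'})$, which is at most $1+\sum\min(1,\theta d')$. Moreover,

$$\sum\min(1,\theta d)=\theta\int_0^{1/\theta}\#\{d>h\}\,dh.$$

Here $1+\#\{d>h\}$ is the number of components obtained by joining points at distance at most $h$. The 1-Lipschitz map $t\mapsto|t|$ cannot increase this number. This proves (4.4) when all $a_j=1$.

In general, apply this case to $\{j:a_j>s\}$ and integrate over $s>0$. On the left, the result dominates the left side of (4.4). On the right it equals the right side of (4.4), because $q$ takes only one nonzero value.

Now let $p_i,q_i$ correspond to $\theta=\lambda w_i$, so that $p_i$ is the density of $z_i$. For a finite set $K'\subset K$ containing $0$, apply (4.4) to one coordinate at a time, with the others fixed. This gives

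$$\mathbb E\max_{u\in K',\,|u|\le z}e^{\lambda\|u\|_{1,w}}=\int\max_{u\in K'}\prod_ip_i(t_i-|u_i|)\,dt\le\int\max_{u\in K'}\prod_iq_i(t_i-u_i)\,dt.$$

The last integral is at most $\operatorname{vol}(K+Q)/\operatorname{vol}Q$, where $Q=\prod_i[0,1/(\lambda w_i)]$. This ratio equals $Z(\lambda)$ by Lemma A.1 and (4.1).

Finally, let $K'$ increase to a countable dense subset of $K$. Almost surely $z>0$. Each $u\in K$ with $|u|\le z$ is then a limit of the points $su\in K$, $s\uparrow1$, which satisfy strict inequalities. So the maxima increase to the supremum, and monotone convergence applies. □

*Proof of Theorem 4.1.* Fix $n$, and put $\lambda=n/\varepsilon$ and $z=\zeta/\lambda$. By the two lemmas and Markov's inequality,

$$\mathbb P\big(\exists u\in K:\ |u|\le z,\ \|u\|_{1,w}=L\big)\le e^{-20n}Z(\lambda)\le e^{-6.9n}.$$

Outside this event, every $u\in F$ with $|u|\le z$ belongs to $K$. Otherwise, scaling it toward zero would produce a point with $\|u\|_{1,w}=L$.

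For a set $T$ of indices, the density of $z_T$ is at most $\lambda^{|T|}w_T$. Also, $\{|x|:x\in K_T\}$ has volume at most $\operatorname{vol}K_T$. Hence the probability that some $u\in K$ satisfies $|u_i|=z_i$ for $20n$ indices is at most

$$\sum_{|T|=20n}\lambda^{|T|}w_T\operatorname{vol}K_T\le5^{-20n}Z(5\lambda)\le5^{-19n}e^{21.1n}\le e^{-9n}.$$

The sum of $e^{-6.9n}+e^{-9n}$ over $n\ge1$ is less than $0.01$. Assume that none of these events occurs. Given $n$, $\tau$, and $x^*$ as in the theorem, put

$$u_i=\frac{x^*(g_i)}{\max\{n\tau/\varepsilon_n,\ \|x^*\|\}}.$$

Then $u\in F$ and $|u|\le z$. So $u\in K$, which is (i). Under the assumption of (ii), $|u_i|=z_i$ exactly when $i\in S$. Hence $|S|<20n$.

If the vectors $g_i$, $i\in T$, are linearly dependent, then the vectors $(x^*(g_i))_{i\in T}$, $x^*\in X^*$, form a proper subspace of $\mathbb R^T$. Almost surely, no choice of signs puts $\zeta_T$ in that subspace. There are finitely many sets $T$, so (iii) holds almost surely. □

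## 5. Rates of approximate optimization

In Sections 5–7, $\zeta$ is a fixed regular vector for the basis under consideration, and all arguments are deterministic. If $x^*$ satisfies (2.1), then writing $f=(f-Ab)+Ab$ and using Theorem 4.1 (i) gives

$$|x^*(f)|\le\max\{n\tau/\varepsilon_n,\ \|x^*\|\}\,R_n(f)\qquad(f\in X).\tag{5.1}$$

**THEOREM 5.1.** *Let $M\subseteq X$ be closed and convex, with $B_r(0)\subseteq M$ for some $r>0$ (take $r=\infty$ if $M=X$). Let $\Phi:X\to(-\infty,+\infty]$ be convex and lower semicontinuous. Let $g^o$ be a minimum point of $(M,\Phi)$ at which $\Phi$ is finite and continuous, and put*

$$\alpha(t)=\sup\{\Phi(g)-\Phi(g^o):\|g-g^o\|\le t\}.$$

*Suppose that $t,\Delta\in(0,\infty)$ satisfy*

$$2R_n(g^o)\le t\le r,\qquad\Delta\ge\alpha\big((1+\|g^o\|/r)\,t\big).$$

*Then (3.1) with $\tau=2\Delta\varepsilon_n/(nt)$ has a solution, and for every solution $\hat c$:*

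*(i) the degree of $\hat c$ is less than $20n$;*

*(ii) $\Phi(A\hat c)-\Phi(g^o)\le\Delta$;*

*(iii) $\xi(\|A\hat c-g^o\|)\le\Delta$, where $\xi(s)=\inf\{\Phi(g)-\Phi(g^o):g\in M,\ \|g-g^o\|=s\}$ is the modulus of Tikhonov well-posedness.*

*Proof.* Let $\Psi$ equal $\Phi$ on $M$ and $+\infty$ elsewhere, and let $h_0=(1-t/r)g^o$. By convexity, $B_t(h_0)\subseteq M$. Every point of this ball is within $(1+\|g^o\|/r)t$ of $g^o$. Therefore

$$\Psi\le\Phi(g^o)+\Delta\quad\text{on }B_t(h_0).\tag{5.2}$$

In particular, $\Psi$ is continuous in the interior of this ball. The interior meets $Y$, because $\operatorname{dist}(h_0,Y)\le R_n(g^o)\le t/2$. So Proposition 2.2 gives existence of solutions, and a subgradient $x^*$ for each solution $\hat c$. By (2.2),

$$\Psi(h)\ge\Phi(A\hat c)+x^*(h)\qquad(h\in X).\tag{5.3}$$

Put $\kappa=n\tau/\varepsilon_n=2\Delta/t$. Take the supremum in (5.3) over $B_t(h_0)$, and use (5.2), (5.1), and $\Phi(A\hat c)\ge\Phi(g^o)$. We get

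$$\Delta\ge t\|x^*\|-|x^*(g^o)|\ge t\|x^*\|-\tfrac t2\max\{\kappa,\|x^*\|\}.$$

If $\|x^*\|>\kappa$, the right side exceeds $t\kappa/2=\Delta$. Hence $\|x^*\|\le\kappa$, and Theorem 4.1 (ii) gives (i).

Taking $h=g^o$ in (5.3) and using (5.1) gives $\Phi(A\hat c)-\Phi(g^o)\le\kappa t/2=\Delta$. This is (ii), and (iii) follows from the definition of $\xi$. □

For nonzero $g^o\in Y$, one may take $t=40\varepsilon_n\|g^o\|_{G,w}$, provided that $t\le r$. The resulting accuracy is

$$\alpha\Big(40\,\big(1+\|g^o\|/r\big)\,\varepsilon_n\|g^o\|_{G,w}\Big).\tag{5.4}$$

If $t>r$, the zero function already has this accuracy.

Estimate (5.4) is optimal in the following sense. Take $M=X$ and $\Phi(g)=\alpha(\|g-f\|)$, where $\alpha$ is finite, convex, and nondecreasing with $\alpha(0)=0$. With $f$ and the subfamily from Proposition 3.1, no coefficient vector of degree at most $20n$ has error below $\alpha(\beta/2)$. Here $\beta$ can be arbitrarily close to $\beta_{40n}(G)$.

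There are two natural ways to choose $w$.

First, suppose that a combination $Ab$ close to $g^o$ is available, for instance from an ordinary $\ell_1$-constrained problem. Discard its zero terms and take $w_i=|b_i|/\|b\|_1$. Then $R_n(g^o)\le\|g^o-Ab\|+20\varepsilon_n\|b\|_1$. For any bounded $G$, this can be made arbitrarily close to $20\beta_n(G)\|g^o\|_G$. For convex functionals, the rates of [8] then follow, up to constants, from Proposition 2.1 (i).

Second, suppose that $X$ is a Hilbert space, $G=\{g_\theta\}$, and $g^o=\int h(\theta)g_\theta\,d\mu(\theta)$. Here $\mu$ is a known probability measure and $h$ is unknown, with $|h|\le V$, as in [13]. Draw $\theta_1,\dots,\theta_m$ independently from $\mu$ and take $w$ uniform. The coefficients $b_i=h(\theta_i)/m$ give

$$\mathbb E\,R_n(g^o)\le V\big(s_G/\sqrt m+20\varepsilon_n\big).$$

Thus about $(s_G/\varepsilon_n)^2$ variables suffice in (3.1).

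The penalty also enforces sparsity for nonconvex functionals.

**LEMMA 5.2.** *Let $\varphi:X\to[0,\infty)$ be convex and 1-Lipschitz, with $\varphi(0)=0$, and let $f\in X$. Every minimum point of $\varphi(Ac-f)+(\varepsilon_n/n)\|c\|_\zeta$ has degree less than $20n$. The minimum value is at most $R_n(f)$.*

*Proof.* Apply Proposition 2.2 with $\tau=\varepsilon_n/n$. Since $\|x^*\|\le1$, Theorem 4.1 (ii) bounds the degree. The subgradient inequality at $f$, together with (2.2), reads

$$0\ge\varphi(A\hat c-f)+\tau\|\hat c\|_\zeta+x^*(f).$$

Now use (5.1). □

**THEOREM 5.3.** *Let $\Phi:X\to\mathbb R$ be Lipschitz with constant $\kappa>0$, not necessarily convex, and let $\tau=\kappa\varepsilon_n/n$.*

*(i) Every local minimum point of $\Phi(Ac)+\tau\|c\|_\zeta$ has degree less than $20n$.*

*(ii) Every global minimum point $\hat c$ satisfies $\Phi(A\hat c)\le\Phi(f)+\kappa R_n(f)$ for all $f\in X$.*

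*Proof.* (i) For $c$ near a local minimum point $\hat c$,

$$\tau\|\hat c\|_\zeta\le\Phi(Ac)-\Phi(A\hat c)+\tau\|c\|_\zeta\le\kappa\|Ac-A\hat c\|+\tau\|c\|_\zeta.$$

So $\hat c$ is a local, and hence global, minimum point of the convex function on the right. Apply Lemma 5.2 with $\varphi=\|\cdot\|$ and $f=A\hat c$.

(ii) Let $c$ be a minimum point in Lemma 5.2 for $\varphi=\|\cdot\|$ and the given $f$. Then

$$\Phi(A\hat c)\le\Phi(Ac)+\tau\|c\|_\zeta\le\Phi(f)+\kappa\big(\|Ac-f\|+(\varepsilon_n/n)\|c\|_\zeta\big)\le\Phi(f)+\kappa R_n(f).\qquad\square$$

## 6. Application to best approximation

For the convex best approximation problem, $\Phi(g)=\|g-f\|$, Theorem 5.1 applies with $\alpha(t)\le t$.

Best approximation from variable-basis sets generally admits no continuous selection [7]. Because one penalty serves all targets, the coefficients in our scheme can be chosen continuously.

**THEOREM 6.1.** *For every $n$ there is a continuous map $c:Y\to\mathbb R^m$ such that, for all $f\in Y$, the degree of $c(f)$ is less than $20n$ and*

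$$\|f-Ac(f)\|\le40\,\varepsilon_n\|f\|_{G,w}.$$

*Proof.* By the Hahn–Banach theorem, $\zeta$ remains regular when $X$ is replaced by $Y$. Choose a Euclidean norm $|\cdot|\le\|\cdot\|$ on $Y$, and put

$$\varphi(h)=\tfrac12\Big(\|h\|+\sqrt{1+|h|^2}-1\Big).$$

This function is strictly convex and 1-Lipschitz, and $\varphi(h)\ge\|h\|/2$. Let $c(f)$ be a minimum point in Lemma 5.2. That lemma gives the bounds on the degree and the error.

To prove uniqueness, let $c$ and $c'$ be minimum points. Strict convexity gives $Ac=Ac'$, and hence $\|c\|_\zeta=\|c'\|_\zeta$. The functional $x^*$ associated with $c$ by Proposition 2.2 therefore satisfies (2.2) for $c'$ as well. By (2.1), both vectors are supported on the set of equalities of $x^*$. Theorem 4.1 (iii) gives $c=c'$.

Finally, comparison with $c=0$ gives $(\varepsilon_n/n)\|c(f)\|_\zeta\le\|f\|$. If $f_k\to f$, the sequence $c(f_k)$ is thus bounded. Each of its limit points is a minimum point for $f$, and so equals $c(f)$. □

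## 7. Application to learning from data

Let $\mathcal K$ be a bounded positive semidefinite kernel on a set $\Omega$. Let $X$ be its reproducing kernel Hilbert space, and let $G=\{\mathcal K(x,\cdot):x\in\Omega\}$. Then

$$\beta_n(G)^2=\sup_{x_1,\dots,x_n\in\Omega}\ \min_{\|a\|_1=1}\sum_{i,j}a_ia_j\mathcal K(x_i,x_j).$$

Given inputs $x_1,\dots,x_m$, take $g_i=\mathcal K(x_i,\cdot)$ and $w_i=1/m$. Consider

$$\mathcal E(g)=\frac1m\sum_{i=1}^m\ell_i(g(x_i))+\gamma\|g\|^2,$$

where $\gamma>0$ and the $\ell_i:\mathbb R\to\mathbb R$ are convex and 1-Lipschitz. This covers the hinge, logistic, and absolute losses. The minimum point $g^o$ of $\mathcal E$ may require all $m$ kernel units. An approximate representer theorem with error of order $n^{-1/2}$ was given in [8] for the squared loss. For Lipschitz losses we determine the order for each kernel.

**THEOREM 7.1.** *(i) Let $\tau=20\varepsilon_n^2/n$. For all convex 1-Lipschitz losses and all $\gamma>0$, every minimum point $\hat c$ of $\mathcal E(Ac)+\tau\|c\|_\zeta$ has degree less than $20n$, and*

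$$\mathcal E(A\hat c)-\mathcal E(g^o)\le\frac{100\,\varepsilon_n^2}\gamma.$$

*(ii) If $0<\beta<\beta_{2N}(G)$ and $\gamma>0$, there is a sample of size $2N$ such that, for the absolute loss, every $c$ of degree at most $N$ satisfies*

$$\mathcal E(Ac)-\mathcal E(g^o)\ge\frac{\beta^2}{16\gamma}.$$

*Proof.* (i) Put $\hat g=A\hat c$ and identify $X^*$ with $X$. The subgradient in Proposition 2.2 has the form $x^*=m^{-1}\sum s_ig_i+2\gamma\hat g$, with $|s_i|\le1$. By (2.2), $\langle x^*,\hat g\rangle\le0$. Theorem 4.1 (i) then gives

$$\|x^*\|^2\le\frac1m\sum_i|\langle x^*,g_i\rangle|\le20\varepsilon_n\max\{20\varepsilon_n,\|x^*\|\}.$$

Thus $\|x^*\|\le20\varepsilon_n=n\tau/\varepsilon_n$, and Theorem 4.1 (ii) bounds the degree. By strong convexity,

$$\mathcal E(g^o)\ge\mathcal E(\hat g)+\langle x^*,g^o-\hat g\rangle+\gamma\|g^o-\hat g\|^2\ge\mathcal E(\hat g)-\frac{\|x^*\|^2}{4\gamma}.$$

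(ii) Take the points and the function $f=m^{-1}\sum g_i$ from the proof of Proposition 3.1. Let $\ell_i(t)=|y-t|$, where $y\ge\max_if(x_i)/(2\gamma)$. Then

$$\mathcal E(g)\ge y-\langle g,f\rangle+\gamma\|g\|^2=y-\frac{\|f\|^2}{4\gamma}+\gamma\Big\|g-\frac f{2\gamma}\Big\|^2,$$

with equality at $g=f/(2\gamma)$. Hence $g^o=f/(2\gamma)$. Proposition 3.1 gives $\|Ac-g^o\|\ge\beta/(4\gamma)$, and the estimate follows. □

The penalty in (i) depends neither on the outputs, nor on the losses, nor on $\gamma$. In Hilbert spaces, logarithm-free bounds for specially selected points are known in terms of kernel eigenvalues [4]. Here the points are selected by the convex problem itself.

The same mechanism works without an inner product. Let $H$ be a reflexive Banach space of functions on $\Omega$ with uniformly bounded point evaluations. Take $X=H^*$, let $G$ be the set of point evaluations, let $g_i$ be the evaluation at $x_i$, and let $w$ be uniform. Call $h\in H$ a *spline with knots in $S$* if it has minimal norm among the functions agreeing with it at the points $x_i$, $i\in S$. In the Hilbert case, these are exactly the combinations of the corresponding kernel units.

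**THEOREM 7.2.** *For every $f\in H$ and every $n$, there is a spline $\hat f$ with fewer than $20n$ knots such that*

$$\|\hat f\|_H\le\|f\|_H,\qquad\frac1m\sum_i|\hat f(x_i)-f(x_i)|\le40\,\varepsilon_n\|f\|_H.$$

*Proof.* We may assume $f\ne0$. Put $\tau=2\varepsilon_n\|f\|_H/n$. By reflexivity, the set

$$\{h\in H:|h(x_i)-f(x_i)|\le\tau\zeta_i\text{ for all }i\}$$

has an element $\hat f$ of minimal norm. The set contains $f$, so $\|\hat f\|_H\le\|f\|_H$. Then $x^*=\hat f-f\in H=X^*$ satisfies (2.1) and $\varepsilon_n\|x^*\|\le n\tau$. Theorem 4.1 gives the error bound and $|S|<20n$.

Suppose that some $h$ of smaller norm agreed with $\hat f$ at the points indexed by $S$. For small $s>0$, the function $\hat f+s(h-\hat f)$ would satisfy all the constraints and have smaller norm than $\hat f$. This is impossible, so $\hat f$ is a spline with knots in $S$. □

Consequently, consider any 1-Lipschitz losses, convex or not, and any stabilizer that is a nondecreasing function of $\|\cdot\|_H$. Replacing $f$ by $\hat f$ increases the regularized empirical error by at most $40\varepsilon_n\|f\|_H$.

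## 8. Discussion

For a finite basis, the restriction on the degree in the extended Ritz method can be enforced by a convex penalty, at the optimal worst-case accuracy. The only property of the basis that enters the estimates is the modulus $\beta_n$.

The results have three limitations. First, although $m$ does not appear in the estimates, problem (3.1) has $m$ variables, so a manageable family of candidate functions must be available. Second, $w$ must be fixed before the weights are drawn. For a fixed penalty the estimates involve $\|g^o\|_{G,w}$, which can be much larger than $\|g^o\|_G$. Third, the lower bounds concern combinations from the given subfamily, such as kernel units centered at the data. They do not exclude gains from other elements of $G$.

The penalty is common to all problems, but the selected basis functions depend on the problem. We do not know whether, in every normed space, a single set of $O(n)$ basis functions approximates the whole unit ball of $\|\cdot\|_{G,w}$ within $O(\beta_n)$.

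## Appendix A

Let $D\subset\mathbb R^k$ be nonempty, compact, and convex. For $T\subseteq\{1,\dots,k\}$, let $D_T$ be its coordinate projection onto $\mathbb R^T$. The first lemma is classical.

**LEMMA A.1.** *For $b_1,\dots,b_k\ge0$,*

$$\operatorname{vol}\Big(D+\prod_l[0,b_l]\Big)=\sum_T\operatorname{vol}D_T\prod_{l\notin T}b_l.$$

*Proof.* Adding the segment $[0,b_l]e_l$ to a convex set lengthens each nonempty chord parallel to $e_l$ by $b_l$. So it adds $b_l$ times the volume of the projection along $e_l$. Projections commute with Minkowski addition, and the formula follows by induction. □

For $h>0$, let $\mathcal S(D)$ be the family of sets $T$ for which $D_T$ contains a translate of $[0,h]^T$. It includes the empty set.

**LEMMA A.2.** *$\displaystyle\operatorname{vol}D\le\sum_{T\in\mathcal S(D)}h^{k-|T|}\operatorname{vol}D_T$.*

*Proof.* We use induction on $k$. The case $k=0$ is trivial. Let $D'$ be the projection of $D$ along $e_k$, and let $D''=D\cap(D-he_k)$. Considering chords parallel to $e_k$ gives

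$$\operatorname{vol}D\le h\operatorname{vol}D'+\operatorname{vol}D''.$$

By the induction hypothesis, $h\operatorname{vol}D'$ is at most the sum of the terms with $k\notin T$.

Let $D''(t)\subset\mathbb R^{k-1}$ be a nonempty section of $D''$ at height $t$. By convexity, $D''(t)\times[t,t+h]\subseteq D$. Thus $T\in\mathcal S(D''(t))$ implies $T\cup\{k\}\in\mathcal S(D)$. Apply the induction hypothesis to each nonempty section and integrate, using

$$\int\operatorname{vol}\big(D''(t)_T\big)\,dt\le\operatorname{vol}D_{T\cup\{k\}}.$$

This bounds $\operatorname{vol}D''$ by the sum of the remaining terms. □
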